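# A SHORT PROOF OF THE EFFICIENCY OF ESTIMATED LOCAL BANDWIDTHS IN FIXED DESIGN KERNEL REGRESSION

Claude

*Autonomous unpublished manuscript*

> For the model
> $$Y_i=g(i/n)+\varepsilon_i,$$
> with centered i.i.d. errors of finite variance and $g\in\mathscr C^k$, Müller and Stadtmüller (1987) showed that a kernel estimator is unchanged to first order when its optimal local bandwidth is replaced by a consistent estimate. A short proof is given for kernels of order $k$ that are Lipschitz continuous on their support $[-1,1]$. The kernel is written as a mixture of indicator functions, and Doob's inequality is applied once. Jumps at $\pm1$ need no separate treatment. For bandwidths confined to a fixed range of multiples of $n^{-1/(2k+1)}$, the same device gives the exact limit of the integrated mean squared error, without higher moments. Boundary effects are excluded throughout.

*AMS subject classifications.* Primary 62G08; secondary 62G20, 60G42.

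*Key words and phrases.* Kernel regression, local bandwidths, random bandwidths, Doob's inequality, Anscombe's condition.

## 1. Introduction

We study kernel estimators whose bandwidth at a point is computed from the data. The observations are

$$Y_i=g(t_i)+\varepsilon_i,\qquad t_i=i/n, \tag{1.1}$$

where the $\varepsilon_i$ are i.i.d. with $E\varepsilon_i=0$ and $0<E\varepsilon_i^2=\sigma^2<\infty$. The curve is estimated on $[0,1]$. Boundary effects are excluded as in Müller and Stadtmüller (1987), cited below as MS: the design continues over a fixed neighborhood of $[0,1]$. On this neighborhood $g$ has $k$ continuous derivatives.

Let $\mathscr M_{\nu,k}$ consist of the functions $K$ that are Lipschitz continuous on $[-1,1]$, vanish elsewhere, and satisfy

$$\int x^\nu K=(-1)^\nu\nu!,\qquad \int x^kK\ne0,\qquad \int x^jK=0\quad(0\le j<k,\ j\ne\nu).$$

Such a kernel may jump at $\pm1$, as the rectangular kernel does. Fix $0\le\nu<k$ and $K\in\mathscr M_{\nu,k}$. The estimator of $g^{(\nu)}(t)$ is

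$$\hat g_\nu(t,b)=\frac1{nb^{\nu+1}}\sum_iK\Big(\frac{t-t_i}{b}\Big)Y_i. \tag{1.2}$$

If $g^{(k)}(t)\ne0$, the asymptotically optimal bandwidth $b_t^*$ is a constant multiple of $n^{-1/(2k+1)}$. The main theorem of MS (their Theorem 3.1) states, for $\nu=0$ and kernels with a Lipschitz derivative on $[-1,1]$, that

$$\hat b_t/b_t^*\to_p1\quad\text{implies}\quad n^{(k-\nu)/(2k+1)}\big(\hat g_\nu(t,\hat b_t)-\hat g_\nu(t,b_t^*)\big)\to_p0. \tag{1.3}$$

No rate is required of $\hat b_t$, and it may depend on the data in any way.

We prove (1.3) for all $\nu<k$ and all $K\in\mathscr M_{\nu,k}$. Section 2 contains the usual bias and variance formulas, together with an identity that expresses the random part of (1.2) as a mixture of unweighted partial sums. A small change of bandwidth adds only a few terms to each of these sums, and Doob's inequality bounds their effect. This is the whole argument for (1.3), given in Lemma 3.1 and Theorem 3.1.

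The rest of Section 3 concerns the integrated mean squared error (IMSE) when the bandwidths are cut off at fixed multiples of $n^{-1/(2k+1)}$. MS compare local and global bandwidths under a truncated loss, and under squared loss for the rectangular kernel with four error moments. We obtain the comparison under squared loss for every $K\in\mathscr M_{\nu,k}$ with two moments. Section 4 verifies the consistency of their selection rule, and Section 5 comments on the method.

The proof in MS establishes weak convergence of a process indexed by the bandwidth, through its finite-dimensional distributions and a moment criterion for tightness. Krieger and Pickands (1981) and Abramson (1982) used weak convergence in density estimation, and Bhattacharya and Mack (1987) used it for nearest neighbor estimators. The shortest earlier argument known to us is that of Martins-Filho and Saraiva (2012), who build on Boente and Fraiman (1995) and work with dependent data and a random design. They differentiate the kernel sum with respect to the bandwidth, bound the second moment of the derivative, apply the Cauchy–Schwarz inequality and deduce stochastic equicontinuity. That argument and the tightness proof of MS both require a kernel without jumps. For the rectangular kernel, MS appeal separately to Donsker's theorem. The proof below uses no derivative in the bandwidth and no limit theorem, and it treats both kinds of kernel at once.

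Its ingredients are classical. Controlling a randomly indexed sum by a maximal inequality is the method of Anscombe (1952) and Rényi (1957). Integration by parts against a kernel of bounded variation goes back at least to Nadaraya (1965). Partial sums also underlie the Gaussian approximation, uniform in the bandwidth, of Armstrong and Kolesár (2018). Our contribution is to combine these ideas so that no approximation by a Gaussian process is needed.

## 2. Auxiliary results

We use Doob's inequality [Doob (1953), Chapter VII]: a nonnegative submartingale $\xi_1,\dots,\xi_N$ satisfies $E\max_j\xi_j^2\le4E\xi_N^2$. For the partial sums $S_j$ of the errors it gives

$$E\max_{j\le N}|S_j|\le2\sigma\sqrt N. \tag{2.1}$$

Put $\beta=(-1)^k(k!)^{-1}\int x^kK$ and $v=\int K^2$. The first lemma is the standard calculation for nonrandom bandwidths.

**LEMMA 2.1.** *As $b\to0$, uniformly in $t\in[0,1]$ and $n$,*

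$$E\hat g_\nu(t,b)-g^{(\nu)}(t)=b^{k-\nu}\big(\beta g^{(k)}(t)+o(1)\big)+O\big((nb^{\nu+1})^{-1}\big),$$

$$\operatorname{var}\hat g_\nu(t,b)=\frac{\sigma^2}{nb^{2\nu+1}}\big(v+O((nb)^{-1})\big).$$

*For $\nu=k$ and $K\in\mathscr M_{k,k}$, the same formulas hold with $\beta$ replaced by $0$.*

PROOF. For a compactly supported function $f$, the difference between $n^{-1}\sum_if(i/n)$ and $\int f$ is at most $n^{-1}$ times the total variation of $f$. The functions $y\mapsto K((t-y)/b)g(y)$ and $y\mapsto K^2((t-y)/b)$ have uniformly bounded variation. The second function yields the variance formula. The first yields

$$E\hat g_\nu(t,b)=b^{-\nu}\int K(x)g(t-bx)\,dx+O\big((nb^{\nu+1})^{-1}\big).$$

Insert the Taylor expansion of $g$ of order $k$ at $t$, whose remainder is uniformly $o(b^k)$, and use the moment conditions on $K$. □

We now rescale. Let

$$h=n^{-1/(2k+1)},\qquad m=nh=h^{-2k},\qquad x_i=(t-t_i)/h,$$

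so that the $x_i$ form a lattice of mesh $1/m$. Bandwidths are written as $\tau h$, and $n$ is taken so large that the windows considered lie within the design. Define

$$X_n(t,\tau)=h^{\nu-k}\big(\hat g_\nu(t,\tau h)-g^{(\nu)}(t)\big),\qquad Z_n(\tau)=m^{-1/2}\sum_iK(x_i/\tau)\,\varepsilon_i .$$

By Lemma 2.1, for any $0<r<s<\infty$,

$$X_n(t,\tau)=\tau^{-\nu-1}Z_n(\tau)+\tau^{k-\nu}\beta g^{(k)}(t)+o(1), \tag{2.2}$$

where the $o(1)$ is nonrandom and uniform in $t\in[0,1]$ and $\tau\in[r,s]$. With the same uniformity,

$$EX_n(t,\tau)^2\to A(t,\tau):=\sigma^2v\,\tau^{-2\nu-1}+\beta^2g^{(k)}(t)^2\,\tau^{2(k-\nu)}. \tag{2.3}$$

The function $A(t,\cdot)$ is strictly decreasing up to

$$\tau_t^*=\Big(\frac{(2\nu+1)\,\sigma^2v}{2(k-\nu)\,\beta^2g^{(k)}(t)^2}\Big)^{1/(2k+1)}\in(0,\infty] \tag{2.4}$$

and strictly increasing afterwards. The optimal local bandwidth is $b_t^*=\tau_t^*h$. The optimal global bandwidth is $b^*=\tilde\tau h$, where $\tilde\tau$ is given by (2.4) with $\int_0^1(g^{(k)})^2$ in place of $g^{(k)}(t)^2$.

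For the second lemma, let $I(y)=[0,y]$ if $y\ge0$ and $I(y)=[y,0)$ if $y<0$. Consider the partial sums

$$W_n(y)=m^{-1/2}\sum_{i:\,x_i\in I(y)}\varepsilon_i .$$

Let $\mu$ be the signed measure on $[-1,1]$ with atoms $K(-1)$ at $-1$ and $K(1)$ at $1$, and with density $-\operatorname{sgn}(u)K'(u)$ in between. Its total variation is $V=|K(-1)|+|K(1)|+\int_{-1}^1|K'|<\infty$.

**LEMMA 2.2.** *For every $\tau>0$,*

$$Z_n(\tau)=\int W_n(\tau u)\,\mu(du). \tag{2.5}$$

PROOF. We have $K(x)=\mu([x,1])$ for $0\le x\le1$ and $K(x)=\mu([-1,x])$ for $-1\le x<0$. Hence $K(x)=\mu\{u:x\in I(u)\}$ for all real $x$. Put $x=x_i/\tau$, multiply by $m^{-1/2}\varepsilon_i$ and sum over $i$. □

## 3. Asymptotic behavior under estimated local bandwidths

The assumptions in this section are those of Section 1. The main theorem follows from one inequality.

**LEMMA 3.1.** *For $0<\delta<\tau_0$,*

$$E\sup_{|\tau-\tau_0|\le\delta}|Z_n(\tau)-Z_n(\tau_0)|\le4\sigma V\sqrt{2\delta+1/m}. \tag{3.1}$$

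PROOF. Fix $u\in[-1,1]$. As $\tau$ increases from $\tau_0-\delta$ to $\tau_0+\delta$, the interval $I(\tau u)$ grows at one end by at most $2\delta$. It therefore picks up at most $2\delta m+1$ points $x_i$, one after another in a nonrandom order. By (2.1),

$$M(u):=\max_{|\tau-\tau_0|\le\delta}\big|W_n(\tau u)-W_n((\tau_0-\delta)u)\big|$$

satisfies $EM(u)\le2\sigma\sqrt{2\delta+1/m}$. By (2.5), the supremum in (3.1) is at most $2\int M(u)\,|\mu|(du)$. Take expectations. □

**THEOREM 3.1.** *Let $t\in[0,1]$, and let $\hat\tau=\hat\tau(n)$ be random variables with $\hat\tau\to_p\tau_0$, where $0<\tau_0<\infty$ is a constant. Then*

$$n^{(k-\nu)/(2k+1)}\big(\hat g_\nu(t,\hat\tau h)-\hat g_\nu(t,\tau_0h)\big)\to_p0. \tag{3.2}$$

REMARKS. (i) The choice $\tau_0=\tau_t^*$ gives (1.3), and thus Theorem 3.1 of MS. If $\hat\tau h$ is not an admissible bandwidth, which happens with probability tending to $0$, the estimator may be defined arbitrarily.

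(ii) The weights $m^{-1/2}K(x_i/\tau_0)$ tend to $0$ uniformly, and their squares sum to $v\tau_0+o(1)$. So Lindeberg's theorem, (2.2) and (3.2) give

$$X_n(t,\hat\tau)\to_{\mathscr D}\mathscr N\big(\tau_0^{k-\nu}\beta g^{(k)}(t),\ \sigma^2v\,\tau_0^{-2\nu-1}\big).$$

PROOF. For $\eta>0$ and $0<\delta<\tau_0$, Lemma 3.1 and Markov's inequality give

$$P\big(|Z_n(\hat\tau)-Z_n(\tau_0)|>\eta\big)\le P(|\hat\tau-\tau_0|>\delta)+4\sigma V\eta^{-1}\sqrt{2\delta+1/m}.$$

Letting $n\to\infty$ and then $\delta\to0$, we get $Z_n(\hat\tau)-Z_n(\tau_0)\to_p0$. Also $Z_n(\tau_0)=O_p(1)$, since its variance is bounded. The coefficients in (2.2) are continuous in $\tau$, so $X_n(t,\hat\tau)-X_n(t,\tau_0)\to_p0$. This is (3.2). □

This completes the proof of the main theorem. To pass to mean squared errors we need uniform integrability. Identity (2.5) reduces this to a known property of random walks [compare Gut (2009)], whose proof we include.

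**LEMMA 3.2.** *Let $0<r<s<\infty$. The variables $\sup_{r\le\tau\le s}X_n(t,\tau)^2$, for $t\in[0,1]$ and all sufficiently large $n$, are uniformly integrable.*

PROOF. By (2.2) and (2.5),

$$\sup_{r\le\tau\le s}|X_n(t,\tau)|\le C\Big(1+\max_{0\le y\le s}|W_n(y)|+\max_{-s\le y<0}|W_n(y)|\Big),$$

with $C$ independent of $t$ and $n$. Let $R_N=N^{-1/2}\max_{j\le N}|S_j|$. Each of the two maxima is distributed as $(N/m)^{1/2}R_N$ for some $N\le(s+1)m$. It therefore suffices to show that the $R_N^2$ are uniformly integrable.

Nonnegative variables that converge in distribution are uniformly integrable if their means converge to the finite mean of the limit [Billingsley (1968), Theorem 5.4]. By the central limit theorem, this applies to $S_N^2/N$. Now use $x^2\le4(x-a)^2$ for $x>2a>0$, and apply Doob's inequality to the submartingale $(N^{-1/2}|S_j|-a)^+$, $j\le N$. We obtain

$$E\big[R_N^2;\,R_N>2a\big]\le4E\big[(R_N-a)^+\big]^2\le16\,E\big[S_N^2/N;\ S_N^2/N>a^2\big].$$

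The right-hand side tends to $0$ as $a\to\infty$, uniformly in $N$. □

For a possibly random bandwidth function $t\mapsto b_t$, write

$$\operatorname{IMSE}(b_\cdot)=\int_0^1E\big(\hat g_\nu(t,b_t)-g^{(\nu)}(t)\big)^2dt .$$

Bandwidth functions are assumed to be jointly measurable in $t$ and the data.

**THEOREM 3.2.** *Let $0<r<s<\infty$. Suppose that $\hat\rho_t$ takes values in $[r,s]$ and that $\hat\rho_t\to_p\rho_t$ for each $t\in[0,1]$, where $\rho_t$ is nonrandom. Then $E(X_n(t,\hat\rho_t)-X_n(t,\rho_t))^2\to0$ for each $t$, and*

$$n^{2(k-\nu)/(2k+1)}\operatorname{IMSE}(\hat\rho_\cdot h)\to\int_0^1A(t,\rho_t)\,dt. \tag{3.3}$$

PROOF. The squared difference tends to $0$ in probability by Theorem 3.1, and it is uniformly integrable by Lemma 3.2. This proves the first assertion. With (2.3) it gives $EX_n(t,\hat\rho_t)^2\to A(t,\rho_t)$. By Lemma 3.2 these expectations are bounded uniformly in $t$ and $n$, so (3.3) follows by bounded convergence. □

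In the next statement, convergence in probability to $\tau_t^*=\infty$ means that $P(\hat\tau_t>C)\to1$ for every $C$.

**THEOREM 3.3.** *Suppose that $\int_0^1(g^{(k)})^2>0$, that $0<r<\tilde\tau<s<\infty$, and that $\hat\tau_t\to_p\tau_t^*$ for each $t\in[0,1]$. Put $\hat\rho_t=(\hat\tau_t\vee r)\wedge s$.*

(i) *We have*
$$\lim_{n\to\infty}\operatorname{IMSE}(\hat\rho_\cdot h)/\operatorname{IMSE}(b^*)\le1,$$
*with strict inequality unless $|g^{(k)}|$ is constant on $[0,1]$.*

(ii) *If $r\le\tau_t^*\le s$ for all $t\in[0,1]$, then*
$$\lim_{n\to\infty}\operatorname{IMSE}(\hat\rho_\cdot h)/\operatorname{IMSE}(b_\cdot^*)=1 .$$

REMARKS. (i) Theorem 3.2 of MS concerns the loss $X_n^2\wedge a$. Its inequality follows from part (i), since truncation only lowers the loss. Its second assertion is that the truncated risk at $b^*$ recovers the full limiting risk as $a\to\infty$. This follows from Lemma 3.2, without fourth moments.

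(ii) Theorem 3.3 of MS is the case of the rectangular kernel, with $\nu=0$, $k=2$ and $E\varepsilon_1^4<\infty$. Its second part is stated under the condition $|g^{(k)}|\ge\delta$, which its proof uses to mean that the cut-off is inactive. We have written this condition out. It cannot be dropped: if $\inf|g^{(k)}|>0$ and some $\tau_t^*$ lies outside $[r,s]$, then the limit in (ii) exceeds $1$ by (3.3).

PROOF. We have $\hat\rho_t\to_p\rho_t:=(\tau_t^*\vee r)\wedge s$, and $\rho_t$ is the unique minimizer of $A(t,\cdot)$ on $[r,s]$. Hence $A(t,\rho_t)\le A(t,\tilde\tau)$. Since $\tilde\tau$ is interior to $[r,s]$, equality holds only if $\tau_t^*=\tilde\tau$. If $|g^{(k)}|$ is not constant, then by continuity $\tau_t^*\ne\tilde\tau$ on a set of positive measure. Part (i) follows by applying (3.3) to $\hat\rho_t$ and to the constant $\tilde\tau$. In part (ii) we have $\rho_t=\tau_t^*$, and we apply (3.3) to $\hat\rho_t$ and to $\tau_t^*$. □

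## 4. A consistent selection rule

MS construct local bandwidths from an estimate $\hat b$ of $b^*$ and a pilot estimate of $g^{(k)}$. Let $\hat g_k(t,a)$ be the estimator (1.2) with $\nu=k$, a kernel in $\mathscr M_{k,k}$ and a nonrandom bandwidth $a=a(n)$. Their rule, before the cut-off, is

$$\hat\tau_t=\frac{\hat b}{h}\left(\frac{n^{-1}\sum_{i=1}^n\hat g_k(t_i,a)^2}{\hat g_k(t,a)^2}\right)^{1/(2k+1)}, \tag{4.1}$$

which we read as $\infty$ if the denominator vanishes. Its consistency also follows from Lemma 2.1.

**THEOREM 4.1.** *Suppose that $\int_0^1(g^{(k)})^2>0$, $\hat b/b^*\to_p1$, $a\to0$ and $na^{2k+1}\to\infty$. Then $\hat\tau_t\to_p\tau_t^*$ for every $t\in[0,1]$. Hence Theorem 3.1 applies wherever $g^{(k)}(t)\ne0$, and Theorem 3.3 applies whenever $0<r<\tilde\tau<s<\infty$.*

REMARK. Theorem 4.1 of MS assumes $na^{2k+2}/(\log n)^2\to\infty$ and a pilot kernel that is Lipschitz continuous on $\mathbb R$. These conditions serve to obtain uniform convergence of the pilot estimate, which is not needed here.

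PROOF. By Lemma 2.1, $\sup_{t\in[0,1]}E(\hat g_k(t,a)-g^{(k)}(t))^2\to0$. Therefore $\hat g_k(t,a)\to_pg^{(k)}(t)$ and

$$n^{-1}\sum_{i=1}^n\big(\hat g_k(t_i,a)-g^{(k)}(t_i)\big)^2\to_p0 .$$

By the triangle inequality in $\mathbb R^n$ and the convergence of Riemann sums, the numerator in (4.1) tends in probability to $\int_0^1(g^{(k)})^2>0$. Since $\hat b/h\to_p\tilde\tau$, the assertion follows from (2.4). □

## 5. Discussion

For the rectangular kernel and $g\equiv0$, Theorem 3.1 amounts to the statement that $S_{\hat N}-S_N=o_p(\sqrt N)$ when $\hat N/N\to_p1$. This is the key step in Anscombe's theorem for a random walk, so any proof that covers this kernel has to contain that step. Lemma 2.2 shows that a general kernel requires nothing further.

The same kernel shows the limits of differentiating in the bandwidth. For it,

$$E\big(Z_n(\tau_2)-Z_n(\tau_1)\big)^2\to\sigma^2|\tau_2-\tau_1|/2,$$

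so the bound by a multiple of $(\tau_2-\tau_1)^2$, on which the tightness proof of MS rests, is not available. In (2.5) a jump at $\pm1$ is simply an atom of $\mu$.

The proof of Theorem 3.1 uses the errors only through (2.1) and the boundedness of $\operatorname{var}Z_n(\tau_0)$. That theorem therefore remains true for independent centered errors with uniformly bounded variances, which includes the heteroscedastic models raised in Section 6 of MS. Lemma 3.2, and with it the results on the IMSE, uses identical distributions. The method also relies on the ordering of the design points along a line. We make no claim for multivariate designs, or for the mixing processes treated by Boente and Fraiman (1995) and Martins-Filho and Saraiva (2012).
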